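# How close to 1/f noise can stationarity be detected? Sharp bounds under stationary perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ould Haye and Philippe (2026) test nonstationarity ($d\ge1/2$) against stationary long memory. We show that their test keeps its asymptotic level at the boundary when a stationary process of finite variance is added to the data, and that it has only trivial power when $1/2-d=o(1/\log n)$. We then determine how much better a location-invariant test can do. Our null hypothesis is fractionally integrated noise plus a stationary perturbation, which may depend on the noise in any way. The alternatives are Gaussian FARIMA$(0,d,0)$ processes.

For perturbations bounded in $L^p$, $1\le p<\infty$, the smallest detectable value of $1/2-d$ has order $(\log n)^{-3/2}$, and we find the exact limit of the power envelope. For $0<p<1$ the order is $(\log n)^{-1-p/2}$. With no moment assumption it is $1/\log n$. The last two lower bounds rest on a nonlinear coupling of Gaussian $1/f$ noises with different spectra. An explicit test attains all these orders against local alternatives.

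**Keywords:** Long memory, $1/f$ noise, stationarity testing, power envelope, robustness, stationary coupling.

## 1 Introduction

A fractionally integrated process ceases to be stationary when its memory parameter $d$ reaches $1/2$, the case of $1/f$ noise. How closely a test can approach this boundary depends on what is assumed about the spectrum. In parametric models the tests of Robinson (1994) detect departures of order $n^{-1/2}$. Second-order conditions at frequency zero give polynomial rates for estimating $d$ (Giraitis, Robinson and Samarov, 1997; Velasco, 1999), and stationarity tests can be built on such estimators (Bardet and Dola, 2016). Slowly varying factors can make the rates logarithmic (Soulier, 2010). In very large models such problems become ill-posed (Pötscher, 2002; Müller, 2008).

Ould Haye and Philippe (2026), cited below as [OP], proposed a consistent test that does not estimate $d$. We show that it is blind to alternatives with $1/2-d=o(1/\log n)$. In return it has a strong invariance: adding any stationary process of finite variance leaves its limit law at the boundary unchanged. This is a natural property to require, since such an addition cannot remove the nonstationarity.

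We ask how far the resolution can be improved while this invariance is kept. Let $Z^d$ be fractionally integrated noise and $U$ a stationary process, with arbitrary dependence between them. We consider
$$
H_0:\ X_t=\mu+\sigma(Z^d_t+U_t),\ d\ge\tfrac12,
\qquad
H_1:\ X\text{ is Gaussian FARIMA}(0,\tfrac12-\tau,0),\ \tau>0 .
$$
Under $H_0$ the parameter $d$ stays away from $3/2$ and the innovations have bounded fourth moment. For location-invariant tests the answer is as follows.

| Assumption on $U$ | Order of the smallest detectable $\tau$ |
|---|---|
| $\mathbb E\lvert U_0\rvert^p\le K^p$, $1\le p<\infty$ | $(\log n)^{-3/2}$, with the exact constant |
| $\mathbb E\lvert U_0\rvert^p\le K^p$, $0<p<1$ | $(\log n)^{-1-p/2}$ |
| strict stationarity only | $(\log n)^{-1}$ |

Under finite variance, the test of [OP] can therefore be improved by a factor $\sqrt{\log n}$ and no more. Without moments, the scale below which it is blind is a barrier for every test. Theorem 2.3 gives the lower bounds for tests that have only pointwise level, the notion used in [OP]. There the alternative carries a fixed spectral factor close to one.

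The first moment separates two regimes. For $p\ge1$ a linear filter of the noise is asymptotically least favourable, and we prove this by a convexity argument over nested blocks. For $p<1$ nonlinear perturbations do much more damage. We change the low frequencies of the noise, then rearrange its high frequencies without changing their law, so that the two paths stay close at most times.

Perturbed fractional processes were studied by Sun and Phillips (2003) and Hurvich, Moulines and Soulier (2005), with short-memory perturbations. Moment-bounded adversarial perturbations of independent data are treated by Liu and Loh (2021) and Chao and Dobriban (2023). The two-point reduction goes back to Donoho and Liu (1988). Our linear coupling is the one that Gray, Neuhoff and Shields (1975) proved optimal for quadratic cost; see also Rüschendorf and Sei (2012). The nonlinear coupling runs a martingale until it nears zero, stops it, and repeats this on a sequence of scales. That idea comes from controlled random walks (Gurel-Gurevich, Peres and Zeitouni, 2014). Robust scale estimates at several lags were used by Coeurjolly (2008). We know of no earlier detection boundary at $d=1/2$ under arbitrary stationary perturbations.

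Our lower bounds concern the perturbed null hypothesis. They do not exclude polynomial rates for tests that are valid only under the coefficient conditions of [OP]. All results are asymptotic.

Section 2 states the bounds, Section 3 treats the tests, and Section 4 gives the proofs.

## 2 Main Results

Fix $\alpha\in(0,1)$, $\kappa\ge3$, $\bar d\in[1,3/2)$ and $K>0$. Write $L=\log n$, and let $N$ be a standard normal variable. Let $(\epsilon_t)$ be i.i.d. with mean zero, variance one and $\mathbb E\epsilon_0^4\le\kappa$. With $B$ the backshift operator, define $Z^d$ for $1/4\le d\le\bar d$ by
$$Z^d_0=0,\qquad Z^d_t-Z^d_{t-1}=(1-B)^{1-d}\epsilon_t .$$
For $d<1/2$ this is the stationary FARIMA$(0,d,0)$ process minus its value at time zero. We observe
$$X_t=\mu+\sigma(Z^d_t+U_t),\qquad t=1,\dots,n,\tag{2.1}$$
where $\sigma>0$ and the sequence $(U_t,Z^d_t-Z^d_{t-1})$ is strictly stationary.

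A *test* is a $[0,1]$-valued function of the $n-1$ observed increments. Total variation distances always refer to these increments.

The size of $U$ is measured by a function $\Psi$ of one of two types:

- **(P)** $\Psi(x)=x^p$ with $1\le p<\infty$. We then put $\rho_n=\sqrt L$.
- **(C)** $\Psi$ is continuous, concave, increasing and unbounded, with $\Psi(0)=0$ and $\Psi(1)=1$. We then put $\rho_n=\Psi(\sqrt L)$.

In both cases let $r_n=1/(L\rho_n)$. Let $\mathcal M_d$ be the set of laws (2.1) with parameter $d$ and $\mathbb E\Psi(|U_0|)\le\Psi(K)$. The null hypothesis is
$$\mathcal N(\Psi,K)=\bigcup_{1/2\le d\le\bar d}\mathcal M_d .$$
Every strictly stationary $U$ meets the constraint for some $K$ and some $\Psi$ of type (C).

Every $1/f$ noise of [OP] belongs to $\mathcal N(x^2,K)$ for suitable $K$ and $\kappa$. Indeed, its increments have coefficients $cj^{-3/2}(1+O(1/j))$ that sum to zero. Subtracting a multiple of the coefficients of $(1-B)^{1/2}$ leaves a sequence that is $O(j^{-5/2})$ and sums to zero. Its partial sums are the coefficients of a stationary linear perturbation.

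Let $P_\tau$ be the law of Gaussian $Z^{1/2-\tau}$. The power envelope is
$$\beta_n(\tau)=\sup\Big\{\mathbb E_{P_\tau}\phi:\ \sup_{P\in\mathcal N(\Psi,K)}\mathbb E_P\phi\le\alpha\Big\}.$$

Put $\omega(\lambda)=|1-e^{i\lambda}|$, $f_d=\omega^{-2d}/(2\pi)$ and $f=f_{1/2}$. A *contrast* is a finitely supported sequence $x$ with sum zero, and $\hat x(\lambda)=\sum_t x_te^{it\lambda}$. A *Gaussian noise with spectrum* $g$ is a centred Gaussian process $G$, vanishing at zero, such that
$$\operatorname{Var}\langle x,G\rangle=\int_{-\pi}^\pi|\hat x|^2g$$
for every contrast $x$. Gaussian $Z^d$ has spectrum $f_d$.

The first lemma says that very low frequencies cannot be seen.

**Lemma 2.1.** *Let $\lambda_*=1/(nL)$, and let the spectra $g_n,g_n'$ coincide on $|\lambda|\ge\lambda_*$. Suppose that, for a constant $C$, $g_n\ge f/C$ on $|\lambda|\ge1/n$ and $g_n,g'_n\le Cf$ on $|\lambda|<\lambda_*$. Then the total variation distance between the corresponding Gaussian noises tends to zero.*

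The next proposition is the nonlinear coupling. Let $\Lambda_2=\{2^{-8}<|\lambda|\le\pi\}$, and let $\Lambda_j=\{2^{-2^{j+1}}<|\lambda|\le2^{-2^j}\}$ for $j\ge3$.

**Proposition 2.1.** *Let $\Psi$ be of type (C) and let $w$ be even and measurable. Put*
$$e_j=\sup_{\Lambda_j}|w-1|,\qquad\theta_j=\big(e_j\Psi(2^{j/2})\big)^{1/2},\qquad\eta=\sum_{j\ge2}\theta_j,$$
*and assume $\eta\le1/2$. There exist Gaussian noises $Z,Z'$ with spectra $f,wf$, and a process $U$, such that $(U_t,Z_t-Z_{t-1})$ is strictly stationary and*
$$Z'_t=Z_t+U_t-U_0,\qquad\mathbb E\Psi(|U_0|)\le\Psi(C\eta)+C\eta .$$
*The constant $C$ is absolute.*

For example, take $w=1+\delta\,(\log(e\pi/|\lambda|))^{-a}$ with $0<a\le1/2$. The linear coupling of the two noises has a difference of unbounded variance, because $\int(\sqrt w-1)^2f=\infty$. Yet for any $p<2a$ and small enough $\delta$, they can be made to differ by a stationary process with a finite $p$th moment.

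**Theorem 2.1.** *Let $\Psi(x)=x^p$ with $1\le p<\infty$, and put*
$$z_p=\frac{K\sqrt{12\pi}}{(\mathbb E|N|^p)^{1/p}}.$$
*If $\tau_n>0$ and $\tau_n(\log n)^{3/2}\to z\in[0,\infty)$, then*
$$
\beta_n(\tau_n)\longrightarrow
\begin{cases}
\alpha,& z\le z_p,\\
\alpha\,(z/z_p)^p,& z_p\le z\le\alpha^{-1/p}z_p,\\
1,& z\ge\alpha^{-1/p}z_p.
\end{cases}
$$

**Theorem 2.2.** *Let $\Psi$ be of type (C), so that $r_n=1/\big(\log n\;\Psi(\sqrt{\log n})\big)$.*

1. *There is $c_0>0$, depending on $\Psi$ and $K$, with the following property. If $0<\tau_n\le c_0r_n$, then some laws in $\mathcal N(\Psi,K)$ are at total variation distance $o(1)$ from $P_{\tau_n}$. Hence $\beta_n(\tau_n)\to\alpha$.*
2. *If $\tau_n\to0$ and $\tau_n/r_n\to\infty$, then $\beta_n(\tau_n)\to1$.*

The next theorem does not require the level to be uniform.

**Theorem 2.3.** *Let $\Psi$ be of type (P) or (C), and let $0<\tau_n=o(r_n)$. Suppose that $\limsup\mathbb E_P\phi_n\le\alpha$ for each fixed Gaussian $P\in\mathcal N(\Psi,K)$. Then for every $\delta>0$ there is an even function $w$, not depending on $n$, such that:*

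- *$|w-1|\le\delta$, and $w(\lambda)\to1$ as $\lambda\to0$;*
- *the power of $\phi_n$ against the stationary Gaussian process with spectral density $wf_{1/2-\tau_n}$ has lower limit at most $\alpha$.*

**Corollary 2.1.** *Let $0<\tau_n=o(1/\log n)$. If $\phi_n$ has uniform asymptotic level $\alpha$ on each class $\mathcal N(\Psi,K)$ of type (C), then $\limsup\mathbb E_{P_{\tau_n}}\phi_n\le\alpha$. If it has only pointwise asymptotic level $\alpha$ on their union, the conclusion of Theorem 2.3 holds.*

## 3 Testing Procedures under stationary perturbations

The basic statistic of [OP] can be written as
$$\tilde Q_n(s)=\frac{D_n^2+L\sum_{j=1}^s|W_j|^2}{\hat\sigma_n^2},\qquad W_j=\frac1n\sum_{t=1}^nX_te^{2\pi ijt/n}.$$
Here $s$ is fixed, $\hat\sigma_n^2$ is the sample variance, and $D_n$ is the difference between the means of the first and last $\lfloor\sqrt n\rfloor$ observations.

For $X=Z^{1/2}$, Theorems 2.1–2.2 and Proposition 3.1 of [OP] give three facts:

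- $D_n/\sqrt L$ and the $W_j$ are tight;
- $\hat\sigma_n^2/L\to1/\pi$ in probability;
- $\tilde Q_n(s)$ converges in law to a weighted sum of independent $\chi^2(1)$ variables.

Their test rejects below the $\alpha$-quantile $q(\alpha,s)$ of this limit.

**Proposition 3.1.** *In (2.1), let the innovation law be fixed and let $U$ have a fixed law with finite variance. Let $d=1/2-\tau_n$ with $0\le\tau_n=o(1/\log n)$. Then $\tilde Q_n(s)$ has the same limit law as for $Z^{1/2}$. In particular, the rejection probability tends to $\alpha$.*

Taking $\tau_n=0$ gives the invariance of the level. Taking $\tau_n>0$ gives the lack of power.

To attain the order $r_n$ we compare robust scales at two lags. With $\chi(x)=1-e^{-x^2/2}$, define
$$S_k=\inf\Big\{y>0:\ \frac1{n-k}\sum_{t=1}^{n-k}\chi\Big(\frac{X_{t+k}-X_t}y\Big)\le1-2^{-1/2}\Big\}.$$
Put $h=\lfloor n^{1/4}\rfloor$ and $T_n=S_{h^2}^2/(2S_h^2)$, with $T_n=1$ if $S_h=0$.

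**Proposition 3.2.** *Let $\Psi$ be of type (P) or (C). Let $0<t_n\le1/4$ with $t_n\rho_n\to\infty$, and let $\phi_n=\mathbf 1\{T_n<1-t_n\}$.*

1. *The size of $\phi_n$ on $\mathcal N(\Psi,K)$ tends to zero.*
2. *If $\tau_n\to0$ and $\tau_nL/t_n\to\infty$, then the power of $\phi_n$ tends to one uniformly on $\mathcal M_{1/2-\tau_n}$.*

Part 2 allows perturbed and non-Gaussian alternatives. With $t_n=1/4$, a single test is valid for every $\Psi$ and detects every sequence $1/\log n\ll\tau_n\ll1$. This complements Corollary 2.1.

**Implementing the test.** The null hypothesis of [OP] also contains deterministic trends. To keep them, choose $t_n\gg L^{-1/2}$ and reject on
$$\{\tilde Q_n(s)<q(\alpha,s)\}\ \cup\ \{T_n<1-t_n,\ \tilde Q_n(s)<\sqrt L\}.$$
This region contains theirs.

The added event has vanishing probability under each of their null models. At $d=1/2$ this follows from Proposition 3.2. For $d>1/2$ and for their trends, the proof of their Proposition 3.1 shows that $\tilde Q_n(s)/L$ stays away from zero in probability.

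By Propositions 3.1 and 3.2, the power against $P_{\tau_n}$ rises from $\alpha$ to one whenever $t_n/L\ll\tau_n\ll1/L$. A suitable $t_n$ exists for every sequence $L^{-3/2}\ll\tau_n\ll L^{-1}$.

## 4 Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the particular law in the model.

### 4.1 Proof of Lemma 2.1

Let $\Sigma,\Sigma'$ be the covariance matrices of the increments, whose spectral densities are $\omega^2g_n$ and $\omega^2g_n'$. For $y\in\mathbb R^{n-1}$ we have $|\hat y|^2\le n\|y\|^2$. Parseval's identity then gives
$$\int_{|\lambda|\ge1/n}|\hat y|^2\ge(2\pi-2)\|y\|^2 .$$
Since $\omega^2g_n\ge c/n$ on this set, the smallest eigenvalue of $\Sigma$ is at least $c/n$.

Each entry of $\Sigma'-\Sigma$ is $O(\lambda_*^2)$. So the eigenvalues $\mu_i$ of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$ satisfy $(\sum\mu_i^2)^{1/2}\le Cn^2\lambda_*^2\to0$. The Kullback–Leibler divergence $\frac12\sum(\mu_i-\log(1+\mu_i))$ therefore tends to zero, and Pinsker's inequality applies. ∎

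### 4.2 Proof of Proposition 2.1

For an interval $I$, let $H_I$ be the hat function that equals one at the midpoint of $I$, vanishes at its endpoints and outside it, and is linear on each half.

**Step 1: cancelling a constant.** Let $r\ge8$ be even, $0<\theta\le1$ and $a\in\mathbb R$. Consider the dyadic subintervals $I$ of $[0,2^r)$ of length $2^k$, $r/2<k\le r$. We construct two families $(\xi_I)$ and $(\xi_I')$, each i.i.d. standard normal, such that
$$M(t)=a+\sum_I(\xi_I'-\xi_I)H_I(t)$$
satisfies
$$\mathbb E|M(t^*)|=|a|,\qquad P(|M(t^*)|>3\theta)\le\frac{C|a|}{\theta\sqrt r}.\tag{4.1}$$
Here $t^*$ is independent of both families and uniform on the integers of $[0,2^r)$. By symmetry, assume $a\ge0$.

Independently for each $I$, draw a cell $[i\theta,(i+1)\theta)$ with its standard normal probability. Then draw $\xi_I$ and $\xi_I^*$ independently from the normal law conditioned on that cell. Both are standard normal. The difference $\zeta_I=\xi_I^*-\xi_I$ is symmetric, and $|\zeta_I|\le\theta$. Also $\mathbb E\zeta_I^2\ge c\theta^2$, because the normal density is bounded above and below on $[-2,2]$.

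Proceed from long intervals to short ones, and put
$$M_I=a+\sum_{I'\supsetneq I}(\xi'_{I'}-\xi_{I'})H_{I'} .$$
Call $I$ *active* if all its ancestors are active and $M_I\ge\theta$ on $I$. Set $\xi_I'=\xi_I^*$ if $I$ is active, and $\xi'_I=\xi_I$ otherwise. This choice depends only on the pairs attached to the ancestors of $I$. Hence $(\xi'_I)$ is i.i.d. standard normal and $\mathbb EM(t)=a$. By construction $M\ge0$, which proves the first part of (4.1).

If $a<\theta$, then $M\equiv a$ and the second part is trivial. So let $a\ge\theta$.

The oscillation of $M_I$ on $I$ is at most $\theta\sum_{i\ge1}2^{1-i}=2\theta$. Thus, if $I$ is the longest inactive interval containing $t$, then $M(t)=M_I(t)\le3\theta$. The event $M(t)>3\theta$ therefore forces every interval containing $t$ to be active. In that case the random walk that starts at $a$ and has the independent steps $\zeta_IH_I(t)$, $I\ni t$, in order of decreasing length, never becomes negative. Call this last event $\mathcal S$, and let $W$ be the final position of the walk.

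Optional stopping at the first negative value gives $\mathbb E[W_+\mathbf 1_{\mathcal S}]\le a+\theta\le2a$. Both $W_+$ and $\mathbf 1_{\mathcal S}$ are nondecreasing in the steps. Harris's inequality therefore gives $P(\mathcal S)\,\mathbb EW_+\le2a$.

Put $v(t)=\sum_IH_I(t)^2$. Then $\mathbb E(W-a)^2\ge c\theta^2v(t)$ and $\mathbb E(W-a)^4\le3\theta^4v(t)^2$. Symmetry and Hölder's inequality yield
$$\mathbb EW_+\ge\tfrac12\mathbb E|W-a|\ge c\theta\sqrt{v(t)},\qquad\text{so}\qquad P(\mathcal S)\le\frac{Ca}{\theta\sqrt{v(t)}}.$$

For the interval of length $2^k$ containing $t^*$, we have $H_I(t^*)\ge1/2$ when the binary digits of $t^*$ in positions $k-1$ and $k-2$ differ. These $r/2$ events are independent and have probability $1/2$. By Chebyshev's inequality, $v(t^*)\ge r/32$ outside an event of probability $8/r\le8a/(\theta\sqrt r)$. This proves (4.1).

**Step 2: the hats fit inside the noise.** For each $k\ge1$, take any tiling of $\mathbb Z$ by intervals of length $2^k$. We claim that, summing over all these intervals,
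$$\sum_I\langle x,H_I\rangle^2\le8\int|\hat x|^2f\quad\text{for every contrast }x.\tag{4.2}$$
If $I=[t_0,t_0+2m)$, then on the integers $H_I=m^{-1}\sum_{u=t_0}^{t_0+m-1}\mathbf 1_{(u,u+m]}$. By Jensen's inequality and Parseval's identity, the intervals of length $2m$ contribute at most
$$\frac1m\sum_{u\in\mathbb Z}\langle x,\mathbf 1_{(u,u+m]}\rangle^2\le\frac1{2\pi}\int|\hat x|^2\min\Big(m,\frac4{m\omega^2}\Big).$$
The minimum, summed over dyadic $m$, is at most $8/\omega$. This proves (4.2).

**Step 3: the coupling.** Note that $e_j\le\theta_j^2\le1/4$. Filter one Gaussian white noise with the amplitudes $\sqrt{f/2}$ and $\sqrt{(w-1/2)f}$. This gives Gaussian noises $G,G'$ with spectra $f/2$ and $(w-1/2)f$.

The increments of $G'-G$ are the sum, in $L^2$, of the increments of stationary Gaussian processes $Y_j$, $j\ge2$. Here $Y_j$ carries the frequencies in $\Lambda_j$ and has spectral density at most $2e_j^2f\mathbf 1_{\Lambda_j}$. With $r=2^j$, it follows that
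$$\mathbb E|Y_j(0)|\le Ce_j\sqrt r,\qquad\mathbb E|Y_j(t)-Y_j(0)|\le Ce_j\quad(j\ge3,\ |t|\le2^r).\tag{4.3}$$

For each $j\ge3$, tile $\mathbb Z$ by blocks of length $2^r$, using an independent uniform random offset. On a block with left endpoint $t_0$, apply Step 1 with $a=4Y_j(t_0)$ and $\theta=\theta_j$, using fresh randomness. If $e_j=0$, take $\xi'=\xi$. Call the resulting function $M_j$. Stage $j$ uses the lengths $2^k$ with $2^{j-1}<k\le2^j$, so different stages use different lengths. Given the offsets and the white noise, each of the two complete families $\xi$ and $\xi'$ is i.i.d. standard normal.

Given the offsets, let $R$ be a centred Gaussian process, independent of everything else, with
$$\operatorname{Var}\langle x,R\rangle=\frac12\int|\hat x|^2f-\frac1{16}\sum_I\langle x,H_I\rangle^2$$
for every contrast $x$. This quadratic form is nonnegative by (4.2). Define $Z$ and $Z'$ on contrasts by
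$$\langle x,Z\rangle=\langle x,G+R\rangle+\tfrac14\sum_I\xi_I\langle x,H_I\rangle,\qquad
\langle x,Z'\rangle=\langle x,G'+R\rangle+\tfrac14\sum_I\xi'_I\langle x,H_I\rangle .$$
Given the offsets, each is a sum of three independent Gaussian processes. Their spectra are $f$ and $wf$, whatever the offsets are.

Put $U^{(2)}=Y_2$. For $j\ge3$ and $t$ in the block starting at $t_0$, put
$$U^{(j)}_t=Y_j(t)-Y_j(t_0)+\tfrac14M_j(t).$$
The increments of $Z'-Z$ are the sum in $L^2$ of the increments of the $U^{(j)}$.

The position of $0$ in its block is uniform and independent of $Y_j(t_0)$. Hence (4.1) and (4.3) give, with a common constant $C$,
$$\mathbb E|M_j(0)|\le Ce_j\sqrt r,\qquad p_j:=P(|M_j(0)|>3\theta_j)\le Ce_j/\theta_j\le C\theta_j .$$
By (4.3) and the Borel–Cantelli lemma, $U=\sum_jU^{(j)}$ converges almost surely. So $Z'_t=Z_t+U_t-U_0$. Shifting time only shifts the offsets, which preserves their law. Hence $(U_t,Z_t-Z_{t-1})$ is strictly stationary.

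Finally,
$$|U_0|\le\Xi+\sum_{j\ge3}|M_j(0)|\mathbf 1\{|M_j(0)|>3\theta_j\},\qquad\text{where }\mathbb E\,\Xi\le C\eta .$$
The function $\Psi$ is subadditive and concave, and $u\mapsto u\Psi(y/u)$ is nondecreasing. Therefore
$$
\mathbb E\Psi(|U_0|)\le\Psi(C\eta)+\sum_jp_j\Psi\Big(\frac{\mathbb E|M_j(0)|}{p_j}\Big)
\le\Psi(C\eta)+C\sum_j\frac{e_j}{\theta_j}\Psi(\theta_j2^{j/2})\le\Psi(C\eta)+C\eta,
$$
where terms with $p_j=0$ are omitted. ∎

### 4.3 Proof of Proposition 3.1

The statistic is a continuous function of $D_n/\sqrt L$, the $W_j$ and $\hat\sigma_n/\sqrt L>0$. The first two are linear in the data and the third is a seminorm. It suffices to show that all of them are $o_P(1)$ when computed from $U$ or from $Z^{1/2-\tau_n}-Z^{1/2}$.

For $U$, both $D_n$ and $\hat\sigma_n$ are bounded in $L^2$. Moreover, $\mathbb E|W_j|^2$ is the integral of $|n^{-1}\sum_te^{it(\lambda+2\pi j/n)}|^2$ against the spectral measure of $U$. The integrand is at most one, vanishes at $\lambda=0$, and tends to zero elsewhere. So $\mathbb E|W_j|^2\to0$.

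Now let $x$ be a contrast supported in $[1,n]$. On $|\lambda|\ge n^{-2}$ we have $|(1-e^{-i\lambda})^{\tau_n}-1|\le C\tau_nL$. On the remaining frequencies we use $|\hat x|\le n|\lambda|\,\|x\|_1$. This gives
$$\operatorname{Var}\langle x,Z^{1/2-\tau_n}-Z^{1/2}\rangle\le C(\tau_nL)^2\int|\hat x|^2f+Cn^{-2}\|x\|_1^2 .$$
For the contrasts $D_n$ and $X_t-\bar X_n$, we have $|\hat x|\le2\min(1,n|\lambda|)$, so the integral is $O(L)$. For $W_j$, we have $|\hat x|\le C\min(n|\lambda|,1/(n|\lambda|))$, so it is $O(1)$. Since $\tau_nL\to0$, the claim follows. ∎

### 4.4 Proof of Proposition 3.2

**Step 1: the variogram.** Let $V_d(k)=\mathbb E(Z^d_k)^2$. The increments have autocovariances
$$\gamma(0)=\frac{\Gamma(3-2d)}{\Gamma(2-d)^2},\qquad\gamma(k)=\gamma(k-1)\,\frac{k-2+d}{k+1-d}.$$
These are the Fourier coefficients of $f_{d-1}$; see Hosking (1981). Induction on $k$ gives
$$V_d(k)-V_d(k-1)=b_d\,\frac{\Gamma(k-1+d)}{\Gamma(k+1-d)}=b_d\,k^{2d-2}\big(1+O(1/k)\big),\qquad b_d=\frac{\Gamma(3-2d)}{\Gamma(2-d)\Gamma(d)},$$
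uniformly in $d\in[1/4,\bar d]$. Note that $b_{1/2}=2/\pi$.

Thus $V_d(k)\asymp k^{2d-1}$ for $d\ge3/4$. For $d=1/2-\tau$ with $|\tau|\le1/4$,
$$V_d(k)=b_d\,\Theta_\tau(\log k)+O(1),\qquad\Theta_\tau(u)=\int_0^ue^{-2\tau v}\,dv.\tag{4.4}$$
Put $\mathcal R_d=V_d(h^2)/(2V_d(h))$. Then $\mathcal R_d\ge c\sqrt h$ for $d\ge3/4$, and
$$\mathcal R_d=\tfrac12(1+h^{-2\tau})\big(1+O(1/V_d(h))\big)\qquad\text{for }|\tau|\le1/4.\tag{4.5}$$

**Step 2: the scale estimates.** In case (P) we have $\mathbb E|U_0|\le K$, so we may replace $\Psi$ by the identity. Assume therefore that $\Psi$ is of type (C). We claim that, for $k\in\{h,h^2\}$ and $0<x\le1/2$,
$$P\Big(\Big|\frac{S_k^2}{\sigma^2V_d(k)}-1\Big|>x\Big)\le\frac{C}{x\,\Psi\big(\sqrt{V_d(k)\wedge L}\,\big)}\tag{4.6}$$
uniformly on $\mathcal M_d$ and in $d\in[1/4,\bar d]$.

Take $\sigma=1$ and write $V=V_d(k)\ge1$. Let $y=\sqrt V/a$ with $a\in[1/2,2]$. We compare the average in the definition of $S_k$ with $\mathbb E\chi(aN)=1-(1+a^2)^{-1/2}$.

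First, $|\chi(u+v)-\chi(u)|\le\min(1,|v|)$, and $\min(1,u/y)\le\Psi(u)/\Psi(y)$ by concavity. So removing $U$ changes the average by at most $C/\Psi(\sqrt V)$ in $L^1$.

Next write $Z^d_{t+k}-Z^d_t=\sum_jc_j\epsilon_{t+k-j}$. Here $c_j=\psi_j-\psi_{j-k}$, where the $\psi_j$ are the coefficients of $(1-B)^{-d}$ and $\psi_j=0$ for $j<0$. By Lindeberg's replacement argument, the mean of the unperturbed average differs from $\mathbb E\chi(aN)$ by at most $C\max_j|c_j|/\sqrt V$. By the Efron–Stein inequality, its variance is at most
$$\frac C{n^2V}\sum_i\Big(\sum_{t=1}^{n-k}|c_{t+k-i}|\Big)^2.\tag{4.7}$$

*Case $d\le1$.* The sequence $(\psi_j)_{j\ge0}$ is nonincreasing with values in $(0,1]$. Hence $\max|c_j|\le1$ and $\sum|c_j|\le2\sum_{j<k}\psi_j\le2\sqrt{kV}$. By Young's inequality, (4.7) is at most $Ck/n$.

*Case $d>1$.* Now $0\le c_j\le\psi_{k-1}\le Ck^{d-1}$, so $\max|c_j|/\sqrt V\le Ck^{-1/2}$. The sum over $i$ in (4.7) is the variance of
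$$\sum_{t=1}^{n-k}(Z^d_{t+k}-Z^d_t)=\sum_{t=1}^k(Z^d_{t+n-k}-Z^d_t).$$
This variance is at most $k^2V_d(n)$. So (4.7) is at most $C(k/n)^{3-2d}$.

Since $\Psi(u)\le u$ for $u\ge1$, the total $L^1$ error is at most $C/\Psi(\sqrt{V\wedge L})$. The average is monotone in $y$. Markov's inequality at $a=(1\pm x)^{-1/2}$ now gives (4.6).

**Step 3: size and power.** Under the null, $V_d(h)\ge cL$ and $\mathcal R_d\ge1-C/L$. By (4.6), $T_n/\mathcal R_d=1+O_P(1/\rho_n)$ uniformly. Since $t_n\rho_n\to\infty$, part 1 follows.

For part 2, argue along subsequences. If $\tau_nL$ is bounded, then $V_d(h)\ge cL$, and (4.5) and (4.6) give
$$T_n\le1-c\tau_nL+O_P(1/\rho_n).$$
Both $t_n$ and $1/\rho_n$ are $o(\tau_nL)$, so the power tends to one. If $\tau_nL\to\infty$, then $V_d(h)\to\infty$ because $\tau_n\to0$. Hence $T_n\to1/2$ in probability. ∎

### 4.5 Proof of Theorem 2.1

**Part A: no test does better.** Take Gaussian innovations and $\sigma=n^{-\tau_n/2}$. Let $U$ be obtained from $(\epsilon_t)$ by the filter with transfer function
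$$(1-e^{-i\lambda})^{-1/2}\big(\omega^{\tau_n}/\sigma-1\big)\mathbf 1\{|\lambda|\ge\lambda_*\}.$$
Then $\sigma(Z^{1/2}+U)$ has spectrum $f_{1/2-\tau_n}$ on $|\lambda|\ge\lambda_*$ and $\sigma^2f$ elsewhere. By Lemma 2.1, its law is within $o(1)$ of $P_{\tau_n}$.

Substituting $u=\log(1/\lambda)$ and using $\tau_nL\to0$, we get
$$\operatorname{Var}U_0=\frac1\pi\int_{\lambda_*}^\pi\big(\omega^{\tau_n}n^{\tau_n/2}-1\big)^2\frac{d\lambda}\omega\sim\frac{\tau_n^2}\pi\int_0^L(L/2-u)^2\,du\longrightarrow\frac{z^2}{12\pi}.$$
So $\mathbb E|U_0|^p\to K^p(z/z_p)^p$.

Multiply the whole process $U$ by one independent Bernoulli variable with mean $q_n=\min(1,K^p/\mathbb E|U_0|^p)$. The resulting law lies in $\mathcal N(\Psi,K)$. Every test of level $\alpha$ therefore satisfies $\alpha\ge q_n(\mathbb E_{P_{\tau_n}}\phi-o(1))$. Hence
$$\limsup\beta_n(\tau_n)\le\alpha\max\{1,(z/z_p)^p\}.$$
Since $\alpha\le\beta_n\le1$, it remains to show that $\liminf\beta_n(\tau_n)\ge\min\{1,\alpha(z/z_p)^p\}$ when $z>0$.

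**Part B: the bound is attained.** Fix $J\ge3$; constants may now depend on $J$. Put $m=\lfloor n^{1/J}\rfloor$, $\ell=\log m$ and $n'=m^J$. For $k\le J$, split $\{1,\dots,n'\}$ into consecutive blocks of length $m^k$, called blocks of level $k$.

For a vector $x$ and a block $I$ of level $k+1$, let $\nu_I(x)$ be the empirical law of the $m$ differences $\bar x_{I'}-\bar x_I$. Here $I'$ runs over the blocks of level $k$ in $I$, and bars denote means. For $\mathbf s=(s_1,\dots,s_{J-1})$ with positive entries, define
$$\mathcal D(x,\mathbf s)=\sum_{k=1}^{J-1}\ \operatorname*{average}_{I\text{ of level }k+1}\ \mathcal W\big(\nu_I(x),\,\text{law of }s_kN\big).$$
The distance $\mathcal W$ is the Wasserstein distance of order one. It equals the $L^1$ distance between distribution functions, and also between quantile functions.

*Step 1: a deterministic inequality.* For every even, convex, Lipschitz function $F$ and all vectors $x,y$,
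$$\frac1{n'}\sum_{t=1}^{n'}F(y_t-x_t)\ \ge\ \mathbb EF\big(\|\mathbf s'-\mathbf s\|_2N\big)-\operatorname{Lip}(F)\big(\mathcal D(x,\mathbf s)+\mathcal D(y,\mathbf s')\big).\tag{4.8}$$

To prove this, put $u=y-x$, $F_1=F$ and $F_{k+1}(a)=\mathbb EF_k(a+(s_k'-s_k)N)$. Each $F_k$ is even and convex, with Lipschitz constant at most $\operatorname{Lip}(F)$. By Jensen's inequality, the left side of (4.8) is at least the average of $F_1(\bar u_I)$ over blocks of level one.

Let $I$ have level $k+1$, and let $Q_x,Q_y$ be the quantile functions of $\nu_I(x),\nu_I(y)$. Among all couplings of two laws on the line, the quantile coupling minimises the expectation of any convex function of the difference. Hence
$$\frac1m\sum_{I'\subset I}F_k(\bar u_{I'})\ge\int_0^1F_k\big(\bar u_I+Q_y(v)-Q_x(v)\big)\,dv .$$
Replacing $Q_x,Q_y$ by the quantile functions of $s_kN,s_k'N$ turns the right side into $F_{k+1}(\bar u_I)$. The error is at most $\operatorname{Lip}(F)$ times the sum of the two Wasserstein distances. Average over $I$, iterate over $k$, and use $F_J\ge F_J(0)$. This gives (4.8).

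*Step 2: unperturbed paths have small $\mathcal D$.* Define
$$s_k(\tau)^2=\frac1\pi\int_{k\ell}^{(k+1)\ell}e^{-2\tau u}\,du .$$
We show that if $\tau L\to0$, with $\tau$ of either sign, then
$$\mathbb E\,\mathcal D\big(Z^{1/2-\tau},\mathbf s(\tau)\big)\to0\tag{4.9}$$
uniformly in the innovation law.

Fix a block of level $k+1$, and put $b=m^k$ and $s=s_k(\tau)\asymp\sqrt L$. Let $\Delta_1,\dots,\Delta_m$ be its differences of means. They sum to zero.

By (4.4), $V_{1/2-\tau}(t)=\frac2\pi\Theta_\tau(\log(t\vee1))+O(1)$ for $0\le t\le n$. The function $\Theta_\tau$ is uniformly Lipschitz on $[0,L]$. Let $t,t'$ be independent and uniform in sub-blocks $i$ and $j$. Then $\log(|t-t'|\vee1)$ is within $O(1)$, in $L^1$, of $\log(b(1+|i-j|))$. If either point is instead uniform in the whole block, it is within $O(1)$ of $\log(mb)$.

Contrasts $x,y$ have covariance $-\frac12\sum x_ty_{t'}V_{1/2-\tau}(|t-t'|)$. It follows that
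$$\operatorname{Cov}(\Delta_i,\Delta_j)=\frac1\pi\big[\Theta_\tau(\log(mb))-\Theta_\tau(\log(b(1+|i-j|)))\big]+O(1).$$
In particular,
$$\sigma_i^2:=\operatorname{Var}\Delta_i=s^2+O(1),\qquad m^{-2}\sum_{i,j}\operatorname{Corr}(\Delta_i,\Delta_j)^2=O(s^{-4}).\tag{4.10}$$

Suppose first that the innovations are Gaussian. Let $\Phi$ be the standard normal distribution function, and let $g_i,g$ be the densities of $\sigma_iN,sN$. The Hermite expansion gives
$$\mathbf 1\{\Delta_i\le x\}=\Phi(x/\sigma_i)-g_i(x)\Delta_i+R_i(x),$$
where $R_i(x)$ contains only terms of degree at least two. Put $e(x)=\exp(-x^2/(8s^2))$. For large $n$ we have $\|R_i(x)\|_2\le e(x)$, and therefore
$$|\mathbb ER_i(x)R_j(x)|\le\operatorname{Corr}(\Delta_i,\Delta_j)^2e(x)^2 .$$
Differentiating with respect to the variance gives
$$|\Phi(x/\sigma_i)-\Phi(x/s)|\le Cs^{-2}e(x),\qquad|g_i(x)-g(x)|\le Cs^{-3}e(x).$$
Since $\sum\Delta_i=0$, we have $\sum g_i\Delta_i=\sum(g_i-g)\Delta_i$. Together with (4.10), these bounds yield
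$$\mathbb E\Big|\frac1m\sum_i\mathbf 1\{\Delta_i\le x\}-\Phi(x/s)\Big|\le Cs^{-2}e(x).$$
Integrating in $x$ bounds the expected Wasserstein distance by $C/s\to0$.

For general innovations, write $\Delta_i=\sum_jc_j\epsilon_j$. Then $\sum c_j^2\le CL$. Also $\sum(c_{j+1}-c_j)^2\le CL/b^2$, because shifting a block of length $b$ by one step changes its mean by $(Z_{t+b}-Z_t)/b$.

Split $\mathbb Z$ into cells of length $l=\lceil\sqrt b\rceil$. In each cell, independently, Skorokhod embedding couples the innovations with i.i.d. standard normal variables $\epsilon_j'$ so that
$$\mathbb E\Big(\sum_{j\in\text{cell}}(\epsilon_j-\epsilon_j')\Big)^2\le C\sqrt l .$$
Indeed, the left side equals the mean absolute difference between $l$ and the embedding time. That time has mean $l$ and variance at most $C\kappa l$.

Replacing $c_j$ by its cell average now gives
$$\mathbb E\Big(\sum_jc_j(\epsilon_j-\epsilon_j')\Big)^2\le Cl^{-1/2}\sum c_j^2+Cl^2\sum(c_{j+1}-c_j)^2\le CL\,b^{-1/4}.$$
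This tends to zero because $b\ge m$. So the empirical laws for $\epsilon$ and $\epsilon'$ are at expected Wasserstein distance $o(1)$, which proves (4.9).

*Step 3: the test.* By (4.4)–(4.6) and (4.9), there is a sequence $\eta_n\to0$ such that the event
$$A_n=\Big\{\mathcal D(X,\mathbf s(\tau_n))\le\eta_n,\quad|T_n-1|\le\eta_n,\quad|S_h^2/V_{1/2}(h)-1|\le\eta_n\Big\}$$
has $P_{\tau_n}$-probability tending to one. This event depends only on the increments.

Take null laws $P_n$, with parameters $d_n=1/2-\tau_n^0$ and $\sigma_n$, along a subsequence on which $P_n(A_n)$ has a positive limit. By (4.6) and the second condition in $A_n$, we have $\mathcal R_{d_n}\to1$. Step 1 of Section 4.4 then gives $\tau_n^0L\to0$. The third condition gives $\sigma_n\to1$.

Since $s_k(\tau)=e^{-k\tau\ell}s_0(\tau)$, there is a sequence $a_n\to0$ such that, for $1\le k<J$,
$$\frac{s_k(\tau_n)}{\sigma_n}-s_k(\tau_n^0)=s_k(\tau_n^0)\big(e^{a_n-k(\tau_n-\tau_n^0)\ell}-1\big)=(1+o(1))\sqrt{\ell/\pi}\,\big(a_n-k(\tau_n-\tau_n^0)\ell\big).$$
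We have $\tau_n^0\le0$ and $\ell\sim L/J$. Also $\min_a\sum_{k=1}^{J-1}(a-k)^2=J(J-1)(J-2)/12$. Therefore
$$\liminf\big\|\mathbf s(\tau_n)/\sigma_n-\mathbf s(\tau_n^0)\big\|_2^2\ge v_J^2:=\frac{z^2}{12\pi}\cdot\frac{(J-1)(J-2)}{J^2}.$$

Apply (4.8) to $x=Z^{d_n}$ and $y=(X-\mu)/\sigma_n$, with $0\le F\le|\cdot|^p$ and $F\not\equiv0$. By (4.9), on $A_n$ we have
$$\frac1{n'}\sum_{t=1}^{n'}|U_t|^p\ge\mathbb EF(v_JN)-o_P(1).$$
Markov's inequality gives $\lim P_n(A_n)\le K^p/\mathbb EF(v_JN)$. Letting $F$ increase to $|\cdot|^p$, we conclude that
$$\limsup_n\ \sup_{P\in\mathcal N(\Psi,K)}P(A_n)\le\pi_J:=\frac{K^p}{v_J^p\,\mathbb E|N|^p}.$$

For any $0<u<\min(1,\alpha/\pi_J)$, the test $u\mathbf 1_{A_n}$ has level $\alpha$ for large $n$, and its power tends to $u$. Since $\pi_J\to(z_p/z)^p$ as $J\to\infty$, the theorem follows. ∎

### 4.6 Proof of Theorem 2.2

Let $w_n=\omega^{2\tau_n}$ on $|\lambda|\ge\lambda_*$, and $w_n=1$ elsewhere. For large $n$, we have $e_j=0$ unless $2^j\le2L$, and in that case $e_j\le C\tau_n2^j$. Consequently
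$$\sum_j\big(e_j\Psi(2^{j/2})\big)^{1/2}\le C\big(\tau_nL\,\Psi(\sqrt L)\big)^{1/2}=C(\tau_n/r_n)^{1/2}.\tag{4.11}$$
If $c_0$ is small enough, Proposition 2.1 places the Gaussian noise with spectrum $w_nf$ in $\mathcal N(\Psi,K)$. By Lemma 2.1, it is within $o(1)$ of $P_{\tau_n}$. This proves part 1.

For part 2, apply Proposition 3.2 with $t_n\le1/4$ chosen so that $1/\rho_n\ll t_n\ll\tau_nL$. ∎

### 4.7 Proofs of Theorem 2.3 and Corollary 2.1

For even measurable functions $v$ with $v(\lambda)\to0=v(0)$ as $\lambda\to0$, put
$$\|v\|=\sup|v|+\Big(\int v^2f\Big)^{1/2}\ \text{ in case (P)},\qquad\|v\|=\sum_{j\ge2}\Big(\Psi(2^{j/2})\sup_{\Lambda_j}|v|\Big)^{1/2}\ \text{ in case (C)}.$$
In both cases $\|v-v'\|$ is a complete metric on $\{\|v\|<\infty\}$, and convergence in this metric implies uniform convergence.

Choose an open ball $\mathcal B$ about zero so small that, for all $v\in\mathcal B$, we have $|e^v-1|\le\delta$ and the Gaussian noise with spectrum $e^vf$ lies in $\mathcal N(\Psi,K)$. In case (C) this is possible by Proposition 2.1. In case (P), the linear coupling gives a Gaussian perturbation of variance $\int(e^{v/2}-1)^2f\le C\|v\|^2$.

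Let $v_n=\log w_n$, with $w_n$ as in Section 4.6. Then $\|v_n\|\to0$. In case (C) this follows as in (4.11). In case (P) we have $\|v_n\|\le C\tau_nL^{3/2}$.

Write $\Pi_n(g)$ for the expectation of $\phi_n$ under the Gaussian noise with spectrum $g$. Suppose that $\liminf\Pi_n(e^vf_{1/2-\tau_n})>\alpha$ for every $v\in\mathcal B$. Then $\mathcal B$ is the countable union of the sets
$$\mathcal B_{i,k}=\big\{v\in\mathcal B:\ \Pi_n(e^vf)\le\alpha+\tfrac1k\ \text{ and }\ \Pi_n(e^vf_{1/2-\tau_n})\ge\alpha+\tfrac2k\ \text{ for all }n\ge i\big\}.$$
They are closed in $\mathcal B$, because a nondegenerate Gaussian law is continuous in total variation as a function of its covariance matrix.

By Baire's theorem, some $\mathcal B_{i,k}$ has an interior point $v$. It then contains $v+v_n$ for large $n$, so
$$\Pi_n(e^vf_{1/2-\tau_n})-\Pi_n(e^{v+v_n}f)\ge1/k .$$
These two spectra coincide on $|\lambda|\ge\lambda_*$, which contradicts Lemma 2.1. This proves Theorem 2.3.

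For the corollary, let $\Psi$ interpolate linearly the points $(y_k,k)$, $k\ge0$, with $y_0=0$ and $y_1=1$. Choose the remaining $y_k$ with increasing gaps, and so large that $\sqrt{\log n}\ge y_k$ implies $\tau_n\log n\le k^{-2}$ for $k\ge2$. Then $\Psi$ is of type (C) and $\tau_n=o(r_n)$. Theorems 2.2 and 2.3 now apply. ∎
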